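# HOW BAD CAN AN ADMISSIBLE BANDIT STRATEGY BE?

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two experiments $E_1$ and $E_2$ result in success with unknown probabilities $\alpha$ and $\beta$. A fixed number $N$ of trials is to be made, each on an experiment selected, possibly at random, in the light of the earlier results. If $S$ is the number of successes, the risk of a strategy $\Delta$ is

$$R(\alpha,\beta,\Delta)=N\max(\alpha,\beta)-E(S\mid\alpha,\beta,\Delta),\tag{1.1}$$

that is, $|\alpha-\beta|$ times the expected number of trials on the worse experiment. A strategy is admissible if no other has a risk that is nowhere larger on the closed unit square and somewhere smaller.

We adopt the notation of Fabius and van Zwet [3]. The state $x=(m,k;n,l)$ records $k$ successes in $m$ trials on $E_1$ and $l$ successes in $n$ trials on $E_2$. We write $f_1=m-k$ and $f_2=n-l$ for the numbers of failures. The class $\mathscr D$ consists of the strategies that choose $E_1$ with a probability $\delta(x)$ depending only on the state; every strategy has the same risk as one of these. A state is *reachable* if it has positive probability for $0<\alpha,\beta<1$. The symmetric strategies, with $\delta(m,k;n,l)=1-\delta(n,l;m,k)$ in all reachable states, form the class $\mathscr L$.

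It is shown in [3] that admissibility restricts the individual decisions of a strategy. We ask what it guarantees about the outcome: *how large can the risk of an admissible strategy be?* No risk exceeds $N|\alpha-\beta|$, and tossing a fair coin before each trial gives half of this. The rule "always use $E_1$" is admissible and has the largest possible risk on half of the square, but it is perfect on the other half. One might therefore expect every admissible strategy to do well on some sizeable set, and every admissible symmetric strategy to do at least as well as the coin. Both expectations are wrong. Nevertheless symmetry does provide a guarantee, which can be determined exactly.

The comparison with coin tossing goes back to Robbins [12], and being at least as good as the coin is imposed as a natural requirement in [5]. Closest to our subject is an example of Bradt, Johnson and Karlin [1], discussed in [3], of an admissible strategy for $N=2$ that switches after a success and stays after a failure. It is also well known that a Bayesian whose prior is wrong may act badly. Nyarko [11] showed that he may alternate between actions forever, and Dai, Chen and Qian [2] analyze such dynamics for Thompson sampling. Simchowitz et al. [13] bound the resulting loss in terms of the error in the prior, and Komiyama [9] shows that a Bayes rule for identifying the best arm can do poorly at fixed parameter values. We know of no earlier admissible strategy that fails at all parameter values simultaneously, and of no nontrivial upper bound for the risk of all admissible symmetric strategies.

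Section 2 collects the facts about Bayes strategies that we need. In Section 3 we construct, for every $N$, an admissible strategy with

$$E(S\mid\alpha,\beta,\Delta)\le N\min(\alpha,\beta)+14N^{2/3}\qquad\text{for all }\alpha,\beta\in[0,1].\tag{1.2}$$

Thus one sequence of admissible strategies spends a fraction tending to 1 of its trials on the worse experiment, whatever the values $\alpha\ne\beta$ may be. We do not know whether the exponent $2/3$ is the best possible.

In Section 4 we prove that every admissible *symmetric* strategy satisfies

$$R(\alpha,\beta,\Delta)\le\tfrac34N|\alpha-\beta|\tag{1.3}$$

for all $N$, $\alpha$ and $\beta$, and that $\frac34$ cannot be lowered. In fact, for each fixed $0<\beta<\alpha<1$, we find the limit as $N\to\infty$ of the largest value of $R/N$ among these strategies. In Section 5 we show that with three or more experiments the analogue of (1.3) fails for every constant smaller than 1. The extremal strategies of Sections 4 and 5, unlike those in (1.2), depend on the parameter point at which they are to do badly.

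**2. Bayes strategies.** Put $\lambda_x(\alpha,\beta)=\alpha^k(1-\alpha)^{f_1}\beta^l(1-\beta)^{f_2}$. The probability of reaching $x$ is $\lambda_x(\alpha,\beta)$ times a factor that depends only on $x$ and the strategy. For a prior distribution $\mu$ define

$$\gamma_\mu(x)=\int(\alpha-\beta)\lambda_x\,d\mu\qquad\text{if } m+n=N-1,\tag{2.1}$$

and, for smaller $m+n$,

$$\begin{aligned}\gamma_\mu(m,k;n,l)={}&\gamma_\mu^+(m+1,k+1;n,l)+\gamma_\mu^+(m+1,k;n,l)\\&-\gamma_\mu^-(m,k;n+1,l+1)-\gamma_\mu^-(m,k;n+1,l),\end{aligned}\tag{2.2}$$

where $z^\pm=\max(\pm z,0)$. We use the following two results, which are Theorem 2 and Corollary 3 of [3].

(A) A strategy in $\mathscr D$ is Bayes against $\mu$ if and only if it uses $E_1$ in every reachable state with $\gamma_\mu>0$ and $E_2$ in every reachable state with $\gamma_\mu<0$.

(B) An admissible strategy in $\mathscr L$ uses $E_1$ in every reachable state in which $k\ge l$ and $f_1\le f_2$, with at least one inequality strict. The same holds with the experiments interchanged.

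Our first lemma is the familiar stepwise Bayes argument (cf. [7] and the proof of Theorem 6 in [3]). It holds for any number of experiments. A prior or a strategy is called symmetric if it is invariant under permutations of the experiments.

LEMMA 1. *For any priors $\mu_1,\mu_2$ there is an admissible strategy that is Bayes against $\mu_1$ and has, among all such strategies, the smallest average risk against $\mu_2$. If both priors are symmetric, the strategy may be taken symmetric. For two experiments it may be taken in $\mathscr D$, and in the symmetric case in $\mathscr L$.*

PROOF. Every strategy is equivalent to a mixture of the finitely many nonrandomized ones. Hence some strategy minimizes successively the average risks against $\mu_1$, $\mu_2$ and Lebesgue measure. Any such strategy is admissible: an improvement would be no worse in the first two averages and, by continuity, strictly better in the third. For symmetric priors, a random permutation of the labels at the start changes none of the three averages.

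For two experiments, let $\delta(x)$ be the conditional probability of choosing $E_1$ given that $x$ is reached. This does not depend on $(\alpha,\beta)$. It defines a strategy in $\mathscr D$ with the same risk, which is symmetric if the original one is.

LEMMA 2. *Let $A^\pm(x)=\int(\alpha-\beta)^\pm\lambda_x\,d\mu$. A Bayes strategy in $\mathscr D$ against $\mu$ uses $E_1$ in every reachable state with $A^+>NA^-$, and $E_2$ in every reachable state with $A^->NA^+$.*

PROOF. Suppose that $E_2$ is chosen with positive probability in a reachable state $x$ with $A^+>NA^-$. Whenever this is about to happen, use $E_1$ for all remaining trials instead. The average risk decreases by at least a positive multiple of $A^+(x)-NA^-(x)$, a contradiction. The other case is the same.

**3. Pooled strategies.** We first show that an admissible strategy may ignore which experiment produced which result. Write $s=k+l$ and $f=f_1+f_2$.

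THEOREM 1. *Let $h(s,f)$ be a real function, defined for $s+f\le N-1$, such that*

$$h(s,f)=h(s+1,f)+h(s,f+1)\qquad\text{for } s+f\le N-2.\tag{3.1}$$

*There is an admissible strategy in $\mathscr D$ that uses $E_1$ in every reachable state with $h(s,f)>0$ and $E_2$ in every reachable state with $h(s,f)<0$.*

PROOF. The polynomials $\theta^s(1-\theta)^f$ with $s+f=N-1$ are linearly independent. Hence there is a polynomial $\chi$ with

$$\int_0^1\chi(\theta)\theta^s(1-\theta)^f\,d\theta=h(s,f)\qquad\text{for } s+f=N-1.$$

After multiplying $h$ by a positive constant we may assume that $|\chi|\le1$ on $[0,1]$. For $0<\varepsilon<1$ let $\mu_\varepsilon$ be the distribution of

$$\alpha=(1-\varepsilon)\theta+\tfrac12\varepsilon(1+\chi(\theta)),\qquad\beta=(1-\varepsilon)\theta+\tfrac12\varepsilon(1-\chi(\theta)),$$

where $\theta$ is uniform on $[0,1]$. Since $\alpha-\beta=\varepsilon\chi(\theta)$, it follows from (2.1) that

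$$\lim_{\varepsilon\to0}\varepsilon^{-1}\gamma_{\mu_\varepsilon}(x)=h(s,f)\tag{3.2}$$

if $m+n=N-1$. Suppose that (3.2) holds for all states with $m+n=t+1$. By (2.2), the limit at a state with $m+n=t$ is

$$h^+(s+1,f)+h^+(s,f+1)-h^-(s+1,f)-h^-(s,f+1),$$

which equals $h(s,f)$ by (3.1). So (3.2) holds in all states.

For small $\varepsilon$, therefore, $\gamma_{\mu_\varepsilon}$ has the sign of $h$ wherever $h\ne0$. By Lemma 1 there is an admissible Bayes strategy against $\mu_\varepsilon$, and by (A) it has the required form.

Taking $h(s,f)=(-1)^s2^f$ extends the example of [1] to any number of trials.

COROLLARY 1. *The strategy that starts with $E_1$, switches after every success and stays after every failure is admissible for every $N$.*

To obtain (1.2) we make the choice of experiment alternate over narrow bands of values of the pooled success rate, and we let a modified version of that rate start near 0. The rate can rise through a band in which the better experiment is used. It is stopped by the bands just above $\min(\alpha,\beta)$ in which the worse one is used.

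THEOREM 2. *For every $N$ there is an admissible strategy $\Delta\in\mathscr D$ such that*

$$R(\alpha,\beta,\Delta)\ge N|\alpha-\beta|-14N^{2/3}\qquad\text{for all }\alpha,\beta\in[0,1].$$

PROOF. The assertion is equivalent to (1.2), and is trivial unless $N^{1/3}>14$. Put $\tau=2N^{1/3}$ and $M=\tau^2$, and let $\Delta$ be the strategy given by Theorem 1 for

$$h(s,f)=\int_0^1\cos(\tau\theta)\,\theta^s(1-\theta)^{f+M-2}\,d\theta .$$

This is a positive multiple of $E\cos(\tau\theta)$, where $\theta$ has a beta distribution with mean $y=(s+1)/(s+f+M)$ and variance at most $1/(4M)$. By Taylor's theorem, $|E\cos(\tau\theta)-\cos(\tau y)|\le\frac18$. Hence $\Delta$ uses $E_1$ when $\cos(\tau y)>\frac12$ and $E_2$ when $\cos(\tau y)<-\frac12$.

Fix $\alpha$ and $\beta$, and put $b=\min(\alpha,\beta)$. Let $\zeta=1$ if $\alpha\le\beta$ and $\zeta=-1$ otherwise. An experiment with success probability $b$ is then used whenever $\zeta\cos(\tau y)>\frac12$. Choose a zero $y^*$ of $\cos(\tau y)$ with

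$$b+1/M\le y^*\le b+1/M+\pi/\tau .$$

Define $\psi(y)=0$ for $y\le y^*$ and

$$\psi(y)=\int_{y^*}^y\left(\zeta\cos(\tau z)-\tfrac12\right)^+dz\qquad\text{for } y>y^*.$$

The derivative $\psi'$ is nonnegative and has Lipschitz constant $\tau$. Over each interval of length $2\pi/\tau$ to the right of $y^*$, the function $\psi$ increases by $(\sqrt3-\pi/3)/\tau$, which is more than one tenth of that length. Therefore

$$y\le y^*+2\pi/\tau+10\,\psi(y)\qquad\text{for all } y.\tag{3.3}$$

Let $y_t$ be the value of $y$ after $t$ trials, and let $X_t$ be the indicator of success on trial $t$. Then $\psi(y_0)=\psi(1/M)=0$ and

$$y_{t+1}-y_t=\frac{X_{t+1}-y_t}{t+M+1}.$$

If $\psi'(y_t)>0$, then $y_t>b$ and trial $t+1$ has success probability $b$. Thus $\psi'(y_t)(y_{t+1}-y_t)$ always has nonpositive conditional expectation, and Taylor's theorem gives

$$E\psi(y_N)\le\frac\tau2\sum_{t\ge0}(t+M+1)^{-2}\le\frac{\tau}{2M}=\frac1{2\tau}.$$

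By (3.3), and since $\tau>28$,

$$Ey_N\le b+1/M+(3\pi+5)/\tau\le b+15/\tau .$$

Finally $S\le(N+M)y_N$, so that

$$ES\le Nb+M+15N/\tau+15\tau=Nb+\tfrac{23}2N^{2/3}+30N^{1/3}\le Nb+14N^{2/3}.$$

The error term cannot be made $o(N^{1/2})$. Indeed, $ES-N\min(\alpha,\beta)$ is the risk in the problem with successes and failures interchanged, and the minimax risk is of order $N^{1/2}$ by Vogel's theorem [14].

**4. Symmetric strategies.** Let $m_t$ and $n_t$ be the numbers of trials on $E_1$ and $E_2$ among the first $t$. For $t\ge1$ let $L_t$ be the sign of the last nonzero term of $m_1-n_1,\dots,m_t-n_t$. Thus $L_t$ indicates the experiment that has been used more often, the previous leader keeping its place in case of a tie.

THEOREM 3. *Let $\Delta\in\mathscr L$ be admissible. If $\alpha>\beta$, then $P(L_t=1)$ is nondecreasing in $t$ and is at least $\frac12$. Moreover, for all $N$ and all $\alpha,\beta\in[0,1]$,*

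$$R(\alpha,\beta,\Delta)\le\tfrac34N|\alpha-\beta| .$$

PROOF. By symmetry we may assume $\alpha>\beta$ throughout. As in Feldman's problem [4], let a fair random sign $\xi$ decide whether the parameter is $(\alpha,\beta)$ or $(\beta,\alpha)$, corresponding to $\xi=1$ and $\xi=-1$. Write $\bar E$ for expectation in this model, and $Y_t$ for the conditional expectation of $\xi$ given the first $t$ trials. The choice of experiment for trial $t+1$ determines $L_{t+1}$ and carries no further information about $\xi$.

We claim that

$$Y_t(L_{t+1}-L_t)\ge0.\tag{4.1}$$

If $m_t\ne n_t$, then $L_{t+1}=L_t$. Suppose that $m_t=n_t$, so that $L_{t+1}$ indicates the experiment used next. If $k>l$, then $Y_t\ge0$ because $\alpha(1-\beta)>\beta(1-\alpha)$, while $L_{t+1}=1$ by (B). If $k<l$, then likewise $Y_t\le0$ and $L_{t+1}=-1$. If $k=l$, then $Y_t=0$. This proves (4.1).

Let $\sigma$ be a stopping time with $1\le\sigma\le t$ that is unaffected by interchanging the experiments. Since $\Delta$ is symmetric,

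$$E_{\alpha,\beta}(L_t-L_\sigma)=\bar E\,\xi(L_t-L_\sigma)=\sum_{j<t}\bar E\left[1_{\{\sigma\le j\}}Y_j(L_{j+1}-L_j)\right]\ge0.\tag{4.2}$$

Constant $\sigma$ gives the monotonicity, and $P(L_1=1)=\frac12$. On the event $L_N=1$ we have $n_N\le N/2$. Hence $En_N\le N-\frac12NP(L_N=1)\le\frac34N$.

The theorem applies to every admissible strategy whose risk function is symmetric in $\alpha$ and $\beta$, since symmetrizing such a strategy does not change its risk.

We now determine the worst case at each interior point off the diagonal. For $0<\beta<\alpha<1$ put

$$q=\frac{\alpha(2-\beta)}{2(\alpha+\beta-\alpha\beta)},\qquad\rho=\frac{1-\alpha}{2-\alpha-\beta}.\tag{4.3}$$

These numbers have a simple meaning. By (B), until the first success an admissible symmetric strategy makes its trials in pairs, one on each experiment in random order. The time $T$ of the first success therefore does not depend on the strategy, and $q$ is the probability that this success occurs on $E_1$. The number $\rho$ is the limiting share of $E_2$ under the rule that uses the experiment with fewer failures (cf. [8]).

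THEOREM 4. *Let $0<\beta<\alpha<1$ be fixed, and let the supremum below be taken over all admissible $\Delta\in\mathscr L$ for $N$ trials. Then*

$$\lim_{N\to\infty}\ \sup_\Delta\frac{R(\alpha,\beta,\Delta)}{N(\alpha-\beta)}=1-q+q\rho=1-\frac{\alpha(1-\beta)(2-\beta)}{2(\alpha+\beta-\alpha\beta)(2-\alpha-\beta)}.\tag{4.4}$$

PROOF. The ratio in question is $En_N/N$. Let the results of successive trials on $E_1$ and $E_2$ be read from two independent infinite Bernoulli sequences, with partial sums $a_i$ and $b_i$. Put

$$e_N=\max_{i\le N}\max(|a_i-\alpha i|,|b_i-\beta i|).$$

Then $e_N/N\to0$ almost surely and in mean.

We begin with the upper bound. If $T$ is odd, the experiment that yields the first success leads at times $T$ and $T+1$. If $T$ is even, then $m_T=n_T$, and by (B) that experiment is used again. In both cases it is the leader at time $T+1$. Applying (4.2) with $\sigma=\min(T+1,t)$, we obtain

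$$P(L_t=1)\ge P(T<t,\ \text{the first success is on }E_1).$$

The right side tends to $q$ as $t\to\infty$.

Fix $j$ and let $G_j$ be the event that $L_{2j}=1$ and $a_i>b_i$ for all $i\ge j$. By the strong law, $P(G_j)\ge q-\eta_j$, where $\eta_j\to0$ and $\eta_j$ depends neither on $\Delta$ nor on $N\ge2j$.

On $G_j$ we have $m_t\ge n_t$ for all $t\ge2j$, because at a tie $k>l$ and (B) prescribes $E_1$. It follows that $k=a_m>b_m\ge b_n=l$ at all these times. By (B) again, $E_2$ is then used only when $f_2<f_1$. So either $n_N\le2j$, or the last trial on $E_2$ is made from a state in which $n=n_N-1$ and

$$(1-\beta)n-e_N\le f_2<f_1\le(1-\alpha)(N-n)+e_N .$$

Consequently $En_N\le N-(1-\rho)NP(G_j)+o(N)$, uniformly in $\Delta$. Letting first $N$ and then $j$ tend to infinity gives the upper bound.

For the lower bound we construct a strategy that settles on the first experiment to succeed, unless that experiment does too well. Choose $c$ with $\beta<c<\alpha$, and a large number $w$. Let $\mu$ be the symmetric prior on the four points

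$$(\varepsilon^{1-c},0),\quad(0,\varepsilon^{1-c}),\quad\left(1-\frac{\varepsilon^c}{2N},\,1-\varepsilon^c\right),\quad\left(1-\varepsilon^c,\,1-\frac{\varepsilon^c}{2N}\right),$$

with masses proportional to $1,\ 1,\ \varepsilon^{w+1-2c},\ \varepsilon^{w+1-2c}$. Let $\Delta\in\mathscr L$ be an admissible Bayes strategy against $\mu$, as provided by Lemma 1.

Put $V=k+l-c(m+n)$, and consider a state with $k>l$ and $f_1>f_2$. As $\varepsilon\to0$ with $N$ fixed we have, apart from a common positive factor,

$$A^+\sim\varepsilon^V1_{\{l=0\}}+\left(1-\tfrac1{2N}\right)(2N)^{-f_1}\varepsilon^w,\qquad A^-\sim\left(1-\tfrac1{2N}\right)(2N)^{-f_2}\varepsilon^w .$$

If $l=0$ and $V<w$, then $A^+/A^-\to\infty$. If $l>0$ or $V>w$, then $A^-/A^+\to(2N)^{f_1-f_2}\ge2N$. There are finitely many states, so we may fix $\varepsilon$ so small that Lemma 2 applies to all of these. Together with (B), this gives the following rules in reachable states with $k>l$:

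(a) if $f_1\le f_2$, then $E_1$ is used;

(b) if $l=0$ and $V<w$, then $E_1$ is used;

(c) if $f_1>f_2$, and either $l>0$ or $V>w$, then $E_2$ is used.

The mirror images of these rules hold when $l>k$.

Let $a^*(j)$ and $b^*(j)$ be the numbers of successes preceding the $j$th failure in the two sequences. Let $H_w$ be the event that

$$b_i-ci<w\ \text{ for all } i,\qquad b^*(j)<\max(w,a^*(j))\ \text{ for all } j\ge1.$$

Since $\beta<c$ and $\beta/(1-\beta)<\alpha/(1-\alpha)$, the strong law gives $P(H_w)\to1$ as $w\to\infty$. We follow the process on $H_w$.

Suppose that the first success is on $E_2$. As long as $k=0$ we have $V\le b_n-cn<w$. By the mirror image of (b), $E_1$ is never used again, so $n_N\ge N-T$.

Suppose next that the first success is on $E_1$. We claim that $k>l$ from then on. Only a trial on $E_2$ could destroy this inequality. By (b), no such trial is made until $V$ has reached $w$, so that $k\ge w$. By (a), it is made only when $f_2<f_1$. After it, the number of successes on $E_2$ is at most

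$$b^*(f_2+1)\le b^*(f_1)<\max(w,a^*(f_1))\le k,$$

which proves the claim.

Let $J$ be the position of the first success in the sequence for $E_2$. Since $\alpha>c$, there is an almost surely finite $i_0$, not depending on $N$, such that $a_i-ci>w+cJ$ for all $i\ge i_0$. In any state with $m\ge i_0$ we then have $l>0$ or $V>w$. By (c), after time $T$ the experiment $E_1$ is used in such a state only if $f_1\le f_2$. Considering the last trial on $E_1$, we find that either $m_N\le\max(i_0,T)$ or

$$(1-\alpha)(N-n_N-1)\le(1-\beta)n_N+2e_N .$$

In either case $n_N/N\ge\rho-o(1)$ in probability.

The two cases have probabilities tending to $1-q$ and $q$ before the restriction to $H_w$. Hence

$$\liminf_{N\to\infty} En_N/N\ge1-q+q\rho-(1-P(H_w)),$$

and the proof is completed by letting $w\to\infty$.

As $\alpha$ and $\beta$ approach a common value in $(0,1)$, both $q$ and $\rho$ tend to $\frac12$. This yields

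COROLLARY 2. *The constant $\frac34$ in Theorem 3 is the smallest one valid for all $N$, $\alpha$ and $\beta$. In particular, an admissible symmetric strategy can have larger risk than coin tossing.*

For example, at $(\alpha,\beta)=(.55,.45)$ the limit (4.4) is about $.688$.

The phenomenon requires a failure of the relation $\delta(m,k;n,l)\le\delta(m,k+1;n,l)$, which is shown in [3] to fail for a certain admissible strategy that is not symmetric. To see this, suppose that a symmetric strategy obeys the relation in all states, so that $\delta$ is also nonincreasing in $l$. Run it under $(\alpha,\beta)$ and under $(\beta,\alpha)$, with $\alpha>\beta$, generating the two sequences of results and the randomizations from the same uniform variables. Whenever the two runs have equal $m_t$, the first has at least as large a $k$ and at most as large an $l$. Hence its $m_t$ never falls behind that of the second. It follows that $E_{\alpha,\beta}n_N\le E_{\beta,\alpha}n_N=E_{\alpha,\beta}m_N$, so the strategy is nowhere worse than the coin.

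**5. More than two experiments.** Now let there be $K\ge3$ experiments with success probabilities $\theta=(\theta_1,\dots,\theta_K)$, and let $R(\theta,\Delta)=N\max_i\theta_i-ES$. A trial on the worse of two experiments can now be the cheapest way to learn about a third. This use of dependence is familiar from Graves and Lai [6]. We combine it with the change of measure of Lai and Robbins [10].

THEOREM 5. *Let $K\ge3$, $0<\beta<\alpha<1$ and $0<\kappa<(1-\alpha)/(1-\beta)$. There are admissible symmetric strategies $\Delta_N$ such that, for $\theta^*=(\alpha,\beta,\dots,\beta)$,*

$$\liminf_{N\to\infty}\frac{R(\theta^*,\Delta_N)}{N(\alpha-\beta)}\ge\beta^2\kappa .$$

*By taking $\beta$ close to 1 and then $\alpha$ close to $\beta$, one can bring the right side arbitrarily close to 1.*

PROOF. Put

$$I=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}>0.$$

Let $\mu_1$ be uniform on the permutations of $(\frac12,1,\dots,1)$. Let $\mu_2$ give mass proportional to 1 to each permutation of $(\alpha,\alpha,0,\dots,0)$, and mass proportional to $e^{-\kappa IN}$ to each permutation of $(\alpha,\beta,1,\dots,1)$. Take $\Delta=\Delta_N$ symmetric and admissible as in Lemma 1.

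We first describe how $\Delta$ begins. Its average risk against $\mu_1$ is the expected number of failures. If a nonrandomized strategy allots $N_i$ trials to $E_i$ when all trials succeed, then its probability of at least one failure is

$$K^{-1}\sum_i(1-2^{-N_i})\ge K^{-1}(1-2^{-N}),$$

with equality only if some $N_i=N$. The right side is the risk of staying with one experiment until it fails and then changing to another. Hence $\Delta$ stays with its first experiment until that fails, and does not return to it before some other experiment has failed.

Fix $r$. Consider a history of at most $r$ trials in which one experiment, say $E_1$, has yielded one or more successes followed by a failure, and a second, say $E_2$, has then yielded one or more successes and no failure. We have seen that $E_1$ is not used next.

Under $\mu_2$ the posterior probability of $\theta^0=(\alpha,\alpha,0,\dots,0)$ is $1-O(e^{-\kappa IN})$. A trial on a third experiment loses $\alpha$ at $\theta^0$. Using $E_2$ to the end loses nothing under $\mu_1$, and only $O(Ne^{-\kappa IN})$ under $\mu_2$. For large $N$, therefore, $\Delta$ continues with $E_2$.

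Call an opening *regular* if it consists of one or more successes and a failure on one experiment, followed by one or more successes and a failure on another. Under $\theta^*$, for large $N$, a regular opening is completed within $r$ trials with probability at least $\beta^2-\eta_r$, where $\eta_r\to0$ as $r\to\infty$.

Condition on one of the finitely many such openings, and label its two experiments $E_1$ and $E_2$. The opening has probability zero under $\mu_1$. Under $\mu_2$ the only surviving points are $\theta^0$ and

$$\theta^1=(\alpha,\beta,1,\dots,1),\qquad\theta^2=(\beta,\alpha,1,\dots,1).$$

Let $P_i$ and $R_i$ denote the conditional distribution and the risk of the remaining trials at $\theta^i$. The continuation of $\Delta$ minimizes $e^{\kappa IN}R_0+c_1R_1+c_2R_2$, where $c_1,c_2>0$ depend on the opening but not on $N$.

For comparison, take $\kappa<\kappa'<1$ and consider the following continuation. Make $\lfloor N^{1/2}\rfloor$ trials on each of $E_1$ and $E_2$, and then $\lfloor\kappa'N\rfloor$ further trials on the one that gave fewer successes. If the likelihood ratio of $\beta$ to $\alpha$ in these further trials is at least $e^{\kappa IN}$, try $E_3$, and stay with it if it succeeds. In all other cases finish with $E_1$.

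For this continuation $R_0\le e^{-\kappa IN}$ by Markov's inequality, while $R_1$ and $R_2$ are at most $(1-\beta)\kappa'N+o(N)$ by the law of large numbers. Since $\kappa'$ may be arbitrarily close to $\kappa$, the continuation of $\Delta$ satisfies

$$e^{\kappa IN}R_0+c_1R_1+c_2R_2\le(c_1+c_2)(1-\beta)\kappa N+o(N).\tag{5.1}$$

Let $D$ be the event that $\Delta$ uses one of $E_3,\dots,E_K$. By (5.1),

$$P_0(D)\le R_0/\alpha=O(Ne^{-\kappa IN}).$$

Consider the trials made after the opening and before any of $E_3,\dots,E_K$ is used. For a point $\theta$ with $\theta_1,\theta_2\in\{\alpha,\beta\}$, let $U$ be the number of these trials that have success probability $\beta$. The joint distribution of $U$ and $1_D$ depends only on $(\theta_1,\theta_2)$.

By the strong law, the log likelihood ratio of $\theta$ to $\theta^0$ for these trials is $IU+o(N)$ in $P_\theta$-probability. Hence, for every $\eta>0$,

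$$P_\theta\bigl(D,\ U\le(\kappa-\eta)N\bigr)\le e^{(\kappa-\eta/2)IN}P_0(D)+o(1)\to0.\tag{5.2}$$

At $\theta^1$ and $\theta^2$, each of the $U$ trials loses $1-\beta$. Outside $D$, each of the at least $N-r$ remaining trials loses at least $1-\alpha$. So (5.2) implies that, for $i=1,2$,

$$R_i\ge(1-\beta)\kappa N+\{(1-\alpha)-(1-\beta)\kappa\}\,N\,(1-P_i(D))-o(N).$$

The expression in braces is positive. Comparison with (5.1) shows that $P_1(D)$ and $P_2(D)$ tend to 1. By (5.2), then, $U>(\kappa-\eta)N$ with probability tending to 1 when $(\theta_1,\theta_2)$ is $(\alpha,\beta)$ or $(\beta,\alpha)$. The same holds when $(\theta_1,\theta_2)=(\beta,\beta)$: on $D$ we use (5.2), and outside $D$ we have $U\ge N-r$.

Under $\theta^*$ one of these three cases occurs, and each of the $U$ trials loses $\alpha-\beta$. The lower limit in the theorem is therefore at least $(\beta^2-\eta_r)(\kappa-\eta)$. It remains to let $\eta\to0$ and $r\to\infty$.
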